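# Optimality of the Trivial One-Server Quantum Private Information Retrieval by Counting Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum private information retrieval (QPIR) for quantum messages, a user obtains one of a server's quantum states while hiding which one. Song and Hayashi proved that downloading all states is optimal for one server, in a model with unitary local operations, perfect correctness, perfect secrecy, and no prior entanglement. Their result covers any number of rounds when the server holds the states (the blind setting), and one round when it holds their descriptions (the visible setting). We prove both cases, with the same exact bound, by one short argument. The server's final state determines the inner products between the vectors left with the user. This gives one orthogonal vector for each basis state of the messages, and a dimension count completes the proof. The proof uses no entropy, Uhlmann's theorem, or random access code.

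## I. Introduction

### A. Backgrounds: Lower bounds for one-server private information retrieval

*1) Classical messages:* Private information retrieval (PIR) lets a user read one of several messages and keep its index secret from the server. Downloading every message is called the trivial solution. Chor et al. [1] proved that it is optimal for one server with classical communication and information-theoretic secrecy.

With quantum communication, Le Gall [2] and Kerenidis et al. [3] obtained sublinear protocols that are secret when an honest server runs on a classical database. Linear lower bounds hold once the server may run on a superposition of databases. This was shown by Nayak [4], by Baumeler and Broadbent [5] with approximate secrecy, and by Aharonov et al. [6] with prior entanglement.

*2) Quantum messages:* Song and Hayashi [7] introduced QPIR for quantum messages. Their main converse result is the optimality of the trivial solution, for one round in the visible setting [7, Theorem 1] and for any number of rounds in the blind setting [7, Theorem 2]. They proved the two cases by separate entropy arguments. Song, Le Gall, and Hayashi [8] showed, also by entropic inequalities, that secrecy of the server's final state suffices in the blind setting.

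### B. Contribution: Optimality by counting orthogonal vectors

*1) Result and idea:* We reprove both converse theorems of [7] in their original model, for arbitrary message dimensions. The protocol constructions in [7] are separate results and are not treated here.

We run the protocol on basis states and look at the vectors left with the user. Secrecy makes their inner products independent of the target index. Hence, to compare two different inputs, we may choose an index at which they differ, and then correctness makes the inner product zero. The user's vectors for different inputs are therefore orthogonal, and there is room for them only if the communication is as large as the messages.

*2) Relation to earlier proofs:* The closest proofs are those of [5] and [7, Theorem 1]. Both construct unitaries with which the user changes the target index, an idea going back to Lo [9], and then apply an information-theoretic bound. We replace these two steps by the identity (3) below. The same argument then serves both settings. Table I compares the tools.

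**Table I. Tools in proofs of the linear lower bound**

| Ref. | Setting | Tools |
|---|---|---|
| [5] | Classical bits, errors allowed | Schmidt rank and compression, Uhlmann's theorem, random access code bound |
| [6] | Classical bits, errors and prior entanglement allowed | Min-entropy chain rule, Lo's argument, gentle measurement |
| [7, Thm. 1] | Visible, one round, exact | Unitary equivalence of purifications, entropy of orthogonal mixtures, subadditivity |
| [7, Thm. 2] | Blind, multi-round, exact | Reference systems, subadditivity, Araki–Lieb inequality, entropy recursions over rounds and messages |
| This paper | Both settings of [7], exact | Linearity, dimension count |

The ingredients that we keep are known. The dimension count is due to Yao [10] and Kremer [11] and is also used in [5]; we include its proof. Identity (3) is the standard relation between the two outputs of an isometry, familiar from quantum error correction [12]. The use of superposed databases comes from [4], [5]. Unlike [5], [6], we do not treat protocols with errors.

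Section II fixes the notation, Section III proves the two theorems, and Section IV concludes.

## II. Preliminaries

All systems are finite-dimensional, $|X|$ is the dimension of $X$, and logarithms are to base 2. We write $[\mathsf f]=\{1,\dots,\mathsf f\}$. The message systems are $X_1,\dots,X_{\mathsf f}$, and
$$
X=X_1\otimes\cdots\otimes X_{\mathsf f},\qquad \mathsf m=\log|X|=\sum_{\ell=1}^{\mathsf f}\log|X_\ell| .
$$
We fix an orthonormal basis of each $X_\ell$. The resulting basis vectors of $X$ are written $|s\rangle=|s_1\rangle\otimes\cdots\otimes|s_{\mathsf f}\rangle$.

**Proposition 1.** *The product states $\rho_1\otimes\cdots\otimes\rho_{\mathsf f}$ span the complex vector space of all operators on $X$.*

*Proof.* Every operator on $X_\ell$ is a linear combination of two Hermitian operators, and hence of states by the spectral theorem. Take tensor products. ∎

## III. Optimality of Trivial Protocol for One-Server QPIR

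The trivial protocol communicates $\mathsf m$ qubits, so only the lower bound needs proof. We treat the blind setting first and then deduce the visible case.

### A. Multi-round QPIR in blind setting

We recall the $\mathsf r$-round model of [7]. The server starts with the messages in $S^{(0)}=X$. For the target index $k\in[\mathsf f]$, the user starts with $|k\rangle\otimes|0\rangle\in A^{(0)}\otimes T^{(0)}$. Each party retains all of its local registers. We allow the local maps to be isometries, which includes unitaries with ancillas. A protocol $\Phi$ performs the first two steps below for $i=1,\dots,\mathsf r$, and then the third.

1. **Query:** The user applies $\mathcal D^{(i-1)}:A^{(i-1)}\otimes T^{(i-1)}\to Q^{(i)}\otimes T^{(i)}$ and uploads $Q^{(i)}$.
2. **Answer:** The server applies $\mathcal E^{(i)}:Q^{(i)}\otimes S^{(i-1)}\to A^{(i)}\otimes S^{(i)}$ and returns $A^{(i)}$.
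3. **Reconstruction:** The user applies $\mathcal D^{(\mathsf r)}:A^{(\mathsf r)}\otimes T^{(\mathsf r)}\to Y\otimes E$ and outputs $Y$.

The communication complexity is
$$
\mathrm{CC}(\Phi)=\sum_{i=1}^{\mathsf r}\bigl(\log|Q^{(i)}|+\log|A^{(i)}|\bigr).
$$
We call $\Phi$ a QPIR protocol if the following hold for all message states $\rho_1\otimes\cdots\otimes\rho_{\mathsf f}$.

- **Correctness:** For every $k$, the output is $\rho_k$, and its entanglement with a purifying reference is preserved.
- **User secrecy:** For every $i$, the state on $Q^{(i)}\otimes S^{(i-1)}$ is independent of $k$.

Put $S=S^{(\mathsf r)}$. For fixed $k$, the whole protocol is an isometry $\mathsf V_k:X\to S\otimes Y\otimes E$. The server's final state is given by the linear map
$$
\Lambda_k(\rho)=\operatorname{Tr}_{YE}\mathsf V_k\,\rho\,\mathsf V_k^\dagger .
$$
We use only two consequences of the definition.

- **(C)** For every $k$ and every basis input $|s\rangle$, the output state is $|s_k\rangle$.
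- **(S)** For every product state $\rho$, the state $\Lambda_k(\rho)$ is independent of $k$.

Condition (C) is a special case of correctness. Condition (S) follows from user secrecy for $i=\mathsf r$, because $\Lambda_k(\rho)$ is obtained from the state on $Q^{(\mathsf r)}\otimes S^{(\mathsf r-1)}$ by applying $\mathcal E^{(\mathsf r)}$ and discarding $A^{(\mathsf r)}$.

**Theorem 1.** *Every protocol $\Phi$ of the above form that satisfies (C) and (S) has*
$$
\mathrm{CC}(\Phi)\ \ge\ \sum_{\ell=1}^{\mathsf f}\log|X_\ell| . \tag{1}
$$
*In particular, (1) holds for every one-server multi-round QPIR protocol in the blind setting.*

The proof needs one lemma, which uses neither (C) nor (S).

**Lemma 1** (Yao [10], Kremer [11])**.** *For each $k$, there is a subspace $W_k\subset Y\otimes E$ with $\dim W_k\le 2^{\mathrm{CC}(\Phi)}$ such that $\mathsf V_kX\subset S\otimes W_k$.*

*Proof.* We maintain a subspace $W$ of the user's current system such that, for every input vector, the joint vector lies in (server's system) $\otimes\,W$. At first, $W$ is the line spanned by $|k\rangle\otimes|0\rangle$. The server's maps leave $W$ unchanged, and the user's maps replace it by its image. When the user receives $A$, we replace $W$ by $A\otimes W$. When the user sends $Q$, we replace $W$ by $\sum_q(\langle q|\otimes \mathsf I)W$, where $|q\rangle$ runs over an orthonormal basis of $Q$. Thus $\dim W$ grows only at a transmission, and by a factor of at most the dimension of the transmitted system. ∎

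*Proof of Theorem 1.* Choose an orthonormal basis $\{|j\rangle\}$ of $S$ and expand
$$
\mathsf V_k|s\rangle=\sum_j|j\rangle\otimes|u^k_{s,j}\rangle,\qquad |u^k_{s,j}\rangle\in W_k . \tag{2}
$$
Taking the partial trace of $\mathsf V_k|s\rangle\langle s'|\mathsf V_k^\dagger$ gives
$$
\langle u^k_{s',j'}|u^k_{s,j}\rangle=\langle j|\,\Lambda_k\bigl(|s\rangle\langle s'|\bigr)\,|j'\rangle . \tag{3}
$$
By (S) and Proposition 1, the right-hand side is independent of $k$.

Let $s\ne s'$, and choose $k$ with $s_k\ne s'_k$. By (C), we have $|u^k_{s,j}\rangle\in|s_k\rangle\otimes E$ and $|u^k_{s',j'}\rangle\in|s'_k\rangle\otimes E$ for all $j,j'$. So (3) vanishes for this $k$, and therefore also for $k=1$.

Since $\mathsf V_1|s\rangle\neq0$, we can pick one nonzero vector $|u^1_{s,j}\rangle$ for each $s$. These are $|X|$ pairwise orthogonal nonzero vectors in $W_1$. Hence $|X|\le\dim W_1\le2^{\mathrm{CC}(\Phi)}$. ∎

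### B. One-round QPIR in visible setting

In the visible setting, the server receives descriptions of $\boldsymbol\rho=(\rho_1,\dots,\rho_{\mathsf f})$ in place of the system $X$. In a one-round protocol, the user acts as above with $\mathsf r=1$. The server applies an isometry $\mathcal E[\boldsymbol\rho]:Q^{(1)}\to A^{(1)}\otimes S^{(1)}$, which may depend arbitrarily on $\boldsymbol\rho$. A QPIR protocol satisfies the following.

- **Correctness:** The output is $\rho_k$ for all $k$ and $\boldsymbol\rho$.
- **User secrecy:** The state $\sigma_k$ of the query $Q^{(1)}$ is independent of $k$.

**Theorem 2.** *Every one-server one-round QPIR protocol $\Phi$ in the visible setting satisfies (1).*

*Proof.* Let $\mathcal E[s]$ be the server's isometry for the messages $|s_1\rangle,\dots,|s_{\mathsf f}\rangle$. Define a blind protocol with the same user and with the server's isometry
$$
\mathcal E=\sum_s\mathcal E[s]\otimes|s\rangle\langle s|\ :\ Q^{(1)}\otimes X\to A^{(1)}\otimes(S^{(1)}\otimes X).
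$$
Its communication complexity is $\mathrm{CC}(\Phi)$. On input $|s\rangle$ it runs $\Phi$, so (C) holds. On input $\rho$, the server's final state is $\operatorname{Tr}_{A^{(1)}}\mathcal E(\sigma_k\otimes\rho)\mathcal E^\dagger$, so (S) holds. Theorem 1 now gives (1). ∎

### C. Remarks on the secrecy condition

The following remarks are not needed for the proofs above.

**Remark 1** (Basis inputs do not suffice for secrecy)**.** Theorem 1 fails if (S) is imposed only on the inputs $|s\rangle$, as the following protocol, essentially from [8], shows. Let each message be a qubit. The user uploads $|k\rangle$, and the server returns $|k\rangle|s_k\rangle$ and keeps $|s\rangle$. This costs only $2\log\mathsf f+1$ qubits. In our proof, secrecy on superpositions is what controls the terms $|s\rangle\langle s'|$ with $s\neq s'$ in (3).

**Remark 2** (A support condition suffices)**.** Let
$$
\mathsf G_k=\sum_{s,s'}|s\rangle\langle s'|\otimes\Lambda_k(|s\rangle\langle s'|).
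$$
Up to normalization, this is the final state of the server and a reference that was maximally entangled with $X$. Theorem 1 remains true if (S) is weakened to the condition that all $\mathsf G_k$ have the same range $L$. Operationally, this says that no outcome of a measurement on that state rules out some indices while remaining possible for others.

Indeed, by (3) and (C), $\mathsf G_k$ commutes with the projection onto the span of $\{|s\rangle\otimes|j\rangle: s_k=a\}$ for each $a$. Thus $L$ is invariant under all these projections, and so under their products $\mathsf P_s=|s\rangle\langle s|\otimes\mathsf I$. Since $\operatorname{Tr}\mathsf P_s\mathsf G_1=1$, each $\mathsf P_sL$ is nonzero, which gives $\dim L\ge|X|$. On the other hand, (3) shows that $\mathsf G_1$ is the transpose of a Gram matrix of vectors in $W_1$. Hence $\dim L\le2^{\mathrm{CC}(\Phi)}$.

A related classical bound, for errorless retrieval with differential privacy, appears in [13].

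## IV. Conclusion

We have proved the optimality of the trivial one-server QPIR protocol in the exact, unitary model of [7] without prior entanglement, for any number of rounds in the blind setting and for one round in the visible setting. Both results follow from one inner-product identity and a dimension count.

The argument does not settle the multi-round visible setting, which was left open in [7]. There, later queries may depend on the messages, and so the construction in the proof of Theorem 2 need not satisfy (S).
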